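# Clamped Whittle Indices Are Asymptotically Optimal for Stationary Streams of Strictly Indexable Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a streaming restless bandit, arms arrive over time, stay for a finite lifetime, and compete for a limited number of pulls per step. The standard policy pulls the arms with the largest Whittle indices. We show that indexability does not make this policy asymptotically optimal, and we give a one-line repair. Each arm bids its index, *clamped* between the highest bid with which it has been passed over and the lowest bid with which it has been pulled.

Our results are as follows. (1) Suppose that $N$ arms arrive per step, with i.i.d. types of bounded size and lifetime, and that the budget is $\alpha N$. The clamped policy is asymptotically optimal for every strictly indexable population and every $\alpha$. For every indexable population and almost every $\alpha$, it loses $O(N^{-1/2}+T^{-1})$ per arm over $T$ steps. It needs no global attractor assumption, no tuning and no knowledge of the population. (2) In the classical average-reward problem, erasing the clamps periodically gives a gap of $O(\sqrt{\log N/N})$ for indexable, uniformly mixing arms and almost every $\alpha$. (3) Memory is necessary. With lifetime $L$, the unclamped policy can earn as little as a $2/\sqrt L$ fraction of the optimum. No deterministic memoryless index rule is asymptotically optimal for all strictly indexable populations, even of two-state adherence arms. (4) For deterministic rules in which each arm bids from its own history, indexability is also necessary, up to ties.

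**Keywords:** Restless Multi-Armed Bandits; Whittle Index; Streaming Bandits; Asymptotic Optimality

## 1 Introduction

A community health program can call only a small share of its patients on any day, and its patients change as some enroll and others finish treatment. Deciding whom to call is commonly modeled as a *restless multi-armed bandit* (RMAB), with one arm per patient [1, 2]. The same model is used for channel access [3] and patrol planning [4].

The usual solution is Whittle's index policy [5]. Each arm receives a score computed from its own model, and the highest scores are served. The planner needs no forecast of who will enroll, and nothing is recomputed when the budget changes. Whittle conjectured that, for *indexable* arms, this policy becomes optimal as the system grows. Weber and Weiss [6] disproved the conjecture and recovered it under a *global attractor* condition. That condition concerns the dynamics of the whole population and is hard to check. Later policies avoid it by solving a linear program for the population, which gives up the arm-by-arm form.

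Mate et al. [1] introduced *streaming* bandits, in which heterogeneous arms arrive and leave. They approximate the finite-horizon Whittle index quickly, and they justify this target by appeal to indexability. This raises the question we study: can an index policy be asymptotically optimal on the strength of indexability alone?

Our **contribution** is to show that it can, if each arm remembers two numbers. We call the rule the *clamped Whittle policy*. For i.i.d. arrivals with bounded lifetimes and state spaces, it is asymptotically optimal at every budget ratio under strict indexability. Under ordinary indexability the same holds at almost every ratio (Theorem 1). The proof rests on a maximum principle for the score needed to receive a pull.

Departures matter here, because they remove arms whose clamps have gone wrong. Imitating departures extends the result to Whittle's original problem, for mixing arms and almost every budget ratio (Theorem 2). We then show that deterministic index rules can dispense with neither memory (Theorems 3 and 5) nor, up to ties, indexability (Theorem 4). In particular, the exact finite-horizon Whittle policy is not asymptotically optimal in the model of [1].

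## 2 Related work

Weber and Weiss [6] proved asymptotic optimality of Whittle's policy under a global attractor condition. Verloop [7] extended this to other priority policies and to populations with arrivals, under the same kind of condition. Gast, Gaujal and Yan [8] obtained exponential rates under a further non-degeneracy condition. Ghosh et al. [9] gave indexable examples on which Whittle's policy performs poorly, and proposed mean-field planning instead.

A second line of work removes the attractor condition. Hong et al. [10, 11] achieve a gap of $O(1/\sqrt N)$ for identical arms. Zhang, Hong and Wang [12] and Narasimha and Gast [13] treat fully heterogeneous arms. Faster rates hold under additional assumptions [14, 15]. Zayas-Cabán, Jasin and Wang [16] handle arrivals over a finite horizon. These results do not require indexability, but each policy is built from a linear program that depends on the population and the budget.

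We do not improve on their rates. To our knowledge, ours is the first guarantee for general indexable arms, without an attractor condition, in which an arm's priority depends only on its own model and history.

Three ingredients have precedents. Our upper clamp resembles the *prevailing charge* in Weber's proof of the Gittins index theorem [17], which is a running minimum of the index. Persistent labels set priorities in the ID policy [11], and comparison with unconstrained copies of the arms is used in [10]. The two-sided clamp and its maximum principle appear to be new. Local instability, which drives our last counterexample, is studied for closed systems in [8, 14].

## 3 Streaming bandits

An arm's *type* consists of a finite Markov decision process with two actions (pull and rest), an initial state, and a lifetime. The state includes the residual lifetime. A *population* is a probability distribution $F$ over types with at most $S$ states, lifetimes in $\{1,\dots,L\}$, and rewards in $[0,R]$. The distribution may be continuous, so all arms may differ.

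The system starts empty. At each step $t=1,\dots,T$, exactly $N$ arms arrive, with independent types drawn from $F$. (Types with zero reward can stand for absent arrivals.) The planner sees types and states, and pulls at most $k=\lfloor\alpha N\rfloor$ arms, where $\alpha>0$. Arms move independently given the actions. The *gap* of a policy is

$$\frac{\text{optimal expected total reward}-\text{the policy's expected total reward}}{NT}.$$

A policy is *asymptotically optimal* if its gap tends to $0$ as $\min(N,T)\to\infty$. Unless stated otherwise, constants may depend on $F$ and $\alpha$, but not on $N$ or $T$.

**Adherence arms.** The arms of [1, 2] have a hidden state in $\{0,1\}$. A pull reveals it, and it then moves according to a matrix $P^a$. Otherwise it moves unobserved according to $P^p$. The matrices satisfy

$$P^a_{s1}>P^p_{s1}\ \ (s=0,1),\qquad P^a_{11}>P^a_{01},\qquad P^p_{11}>P^p_{01}.\tag{1}$$

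Each step pays $1$ if it ends in state $1$. These arms fit our model, with the belief and the residual lifetime as the state.

**Definition 1 (Bidding rule).** A *bidding rule* gives each arm a real bid at each step. The bid is a deterministic function of the arm's type and its own history of states and actions. The $k$ highest positive bids are pulled, or all positive bids if there are fewer. Ties go to the larger *label*, a uniform number in $[0,1]$ that each arm draws on arrival. The rule is *memoryless* if the bid depends only on the arm's decision process and current state.

A bidding rule does not know $F$, $\alpha$, $N$ or $T$. The Whittle policy, the myopic policy and the interpolated policies of [1] are memoryless rules.

## 4 Methodology

Suppose a single arm pays a price $p$ per pull, which is equivalent to receiving a subsidy for resting. Let $V_p(s)$ be its optimal net value from state $s$, and let $Q_p(s,a)$ be the value when the first action is $a$. Write $\bar V_p$ for the mean of $V_p$ at the initial state of a random type.

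**Definition 2 (Indexability).** A type is *indexable*, with index $W$, if pulling is optimal in $s$ whenever $p\le W(s)$ and resting is optimal whenever $p\ge W(s)$. It is *strictly indexable* if the optimal action is also unique whenever $p\ne W(s)$. A population has either property if all its types do.

The usual definition, that the set of resting states grows with $p$, implies indexability in this sense.

For any policy, let $\mathrm{Loss}_p$ be the sum of $V_p(s)-Q_p(s,a)\ge0$ over all its decisions. Let $\mathrm{Idle}\ge0$ be $\alpha NT$ minus its total number of pulls.

**Fact 1.** *For every policy and every fixed $p\ge0$,*

$$\mathbb E[\text{total reward}]=NT(\bar V_p+\alpha p)-\mathbb E[\mathrm{Loss}_p]-p\,\mathbb E[\mathrm{Idle}]+O(N).$$

*Proof.* Telescope $V_p$ along the path of each arm. At most $NL$ arms are unfinished at time $T$, and $0\le V_p\le LR$. ∎

Subsection 4.1 gives the algorithm. Subsection 4.2 describes the behavior it should reach, and Subsection 4.3 shows that it gets there. Subsection 4.4 proves the main theorem, and Subsection 4.5 treats arms that never leave.

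### 4.1 Proposed algorithm

> **Algorithm 1: Clamped Whittle policy**
>
> On arrival, an arm sets $\mathit{floor}=-\infty$ and $\mathit{cap}=+\infty$. At each step:
>
> 1. An arm in state $s$ bids $\operatorname{median}(\mathit{floor},\,W(s),\,\mathit{cap})$.
> 2. Pull the (at most) $k$ highest positive bids, breaking ties by label.
> 3. Each pulled arm sets $\mathit{cap}$ to its bid. Every other arm sets $\mathit{floor}$ to its bid.

A bid always lies between the floor and the cap, so floors never fall and caps never rise. Compared with the Whittle policy, the extra cost is two stored numbers per arm and constant time per arm per step.

To see the idea, suppose that an arm narrowly won a pull and now needs a follow-up with a high index. Under Whittle's policy the follow-up displaces other arms, which changes later demand, and the disturbance can grow. Under Algorithm 1 the follow-up keeps the priority of the narrow win. If the budget tightens, the arms that benefited from the earlier slack give way first.

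### 4.2 Clearing thresholds

Let $F$ be indexable. For the analysis only, we merge index and label into one number. Let $G$ be the distribution function of $W(s)$, where $s$ is a uniformly chosen state of a random type. For an arm with label $U$, the *key* of a state with index $w$ is

$$G(w-)+U\,\bigl(G(w)-G(w-)\bigr).$$

The key of a uniformly chosen state of a random arm is uniform on $[0,1]$. Hence, for every interval $J$,

$$\Pr(\text{an arm has a key in }J)\le S\,|J|.\tag{2}$$

Keys are nondecreasing in the lexicographic order of (index, label). Almost surely, different arms share no key, and a key exceeds $\theta_0:=G(0)$ exactly when its index is positive. Medians commute with monotone maps, so we may express all bids, floors and caps as keys.

The *cutoff* $c_t$ is the larger of $\theta_0$ and the $(k+1)$-st highest bid at step $t$. It equals $\theta_0$ if there is no such bid. An arm is pulled exactly when its bid exceeds $c_t$.

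For real $\theta$, the *$\theta$-shadow* of an arm is a copy that ignores the budget and is pulled exactly when its key exceeds $\theta$. An arm and its shadows use the same random numbers for their transitions, so they agree as long as their actions do. Shadows of different arms are independent.

Let $d(\theta)$ be the expected number of pulls of the $\theta$-shadow of a random arm. The set of *clearing thresholds* is

$$I=\{\theta\in[\theta_0,1]:d(\theta)=\alpha\}$$

if $d(\theta_0)\ge\alpha$, and $I=\{\theta_0\}$ otherwise. By part (a) below, $I$ is an interval $[\theta_-,\theta_+]$. Call $\alpha$ *simple* if the $\theta_-$-shadow and the $\theta_+$-shadow coincide almost surely. Call it *regular* if, in addition, there is $\gamma>0$ with

$$|d(\theta)-\alpha|\ge\gamma\operatorname{dist}(\theta,I)\qquad\text{for all }\theta\in[\theta_0,1].\tag{3}$$

**Lemma 1.**

*(a) The function $d$ is continuous and nonincreasing, and $d(1)=0$.*

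*(b) For some $p^*\ge0$, the $\theta_-$-shadow has expected reward $\bar V_{p^*}+\alpha p^*$.*

*(c) Almost every $\alpha$ is regular. If $F$ is strictly indexable, every $\alpha$ is simple. If $F$ also has finite support, every $\alpha$ is regular.*

*Proof.* (a) No key exceeds $1$, and (2) gives $|d(\theta)-d(\theta')|\le LS|\theta-\theta'|$.

For monotonicity, fix a type and a label. Suppose that $\theta<\theta'$ prescribe different policies. These policies pull on $\{W>p\}$ and $\{W>p'\}$ for some prices $p<p'$ that are not index values. Let $(r,n)$ and $(r',n')$ be their expected rewards and numbers of pulls. Optimality gives

$$r-pn\ge r'-pn',\qquad r'-p'n'\ge r-p'n.$$

Adding these yields $n\ge n'$. If the type is strictly indexable and the two shadows differ with positive probability, the inequalities are strict and $n>n'$.

(b) If $\theta_-=\theta_0$, the shadow is optimal at $p^*=0$. Otherwise put $p^*=\inf\{w:G(w)\ge\theta_-\}\ge0$. Almost surely the shadow pulls only when $W\ge p^*$ and rests only when $W\le p^*$. It is therefore optimal at $p^*$, and it makes $d(\theta_-)=\alpha$ pulls on average.

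(c) Every $\alpha>d(\theta_0)$ is regular. For the other values, define

$$\vartheta(a)=\sup\{\theta\in[\theta_0,1]:d(\theta)\ge a\},\qquad \sup\emptyset=\theta_0.$$

This function is bounded and monotone, so it has a finite derivative almost everywhere. At such a point $\alpha<d(\theta_0)$, there is $C$ with $|\vartheta(a)-\vartheta(\alpha)|\le C|a-\alpha|$ for all $a$. Every $\theta\in[\theta_0,1]$ satisfies $\vartheta(a)\le\theta\le\vartheta(d(\theta))$ for all $a>d(\theta)$. Hence $|\theta-\vartheta(\alpha)|\le C|d(\theta)-\alpha|$. So $I$ is a single point and (3) holds.

Under strict indexability, $d(\theta_-)=d(\theta_+)$ forces the two shadows to coincide, by the strict inequality in (a). If $F$ has finite support, then $d$ is piecewise linear with finitely many pieces, which gives (3). ∎

### 4.3 A maximum principle for the cutoff

Fix $\theta\le\theta'$. Call an arm *clear* for $(\theta,\theta']$ if its $\theta$-shadow meets no key in that interval. Equivalently, its $\theta$-shadow and $\theta'$-shadow coincide. A clear arm is *on track* while all its actions have agreed with this shadow. The next lemma holds on every sample path.

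**Lemma 2.** *A clear arm that is on track bids above $\theta'$ when its shadow is pulled, and at most $\theta$ when its shadow rests. It can leave the track in only two ways:*

- *(upward) It rests at a step with cutoff above $\theta'$. All its later bids then exceed $\theta'$.*
- *(downward) It is pulled at a step with cutoff below $\theta$. All its later bids are then at most $\theta$.*

*Proof.* We show by induction that an arm on track has $\mathit{floor}\le\theta$ and $\mathit{cap}>\theta'$. This holds on arrival.

If the shadow is pulled, the key exceeds $\theta'$, and so does the bid $\min(\text{key},\mathit{cap})$. If the arm is pulled, the new cap exceeds $\theta'$. If it rests, both the cutoff and the new floor are at least the bid. This is the upward case.

If the shadow rests, the key is at most $\theta$, and so is the bid $\max(\text{key},\mathit{floor})$. If the arm rests, the new floor is at most $\theta$. If it is pulled, the cutoff is below the bid and the new cap equals the bid. This is the downward case. ∎

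Thus low cutoffs in the past cannot create extra high bids, and high cutoffs cannot create extra low bids. This lets us shrink the range of the cutoff from both sides.

**Lemma 3.** *Let $D_t=\operatorname{dist}(c_t,I)$. For every $\alpha$, we have $\mathbb E D_t\to0$ as $\min(N,t)\to\infty$. If (3) holds, there are $C,c>0$ with*

$$\mathbb E D_t\le C\bigl(N^{-1/2}+e^{-ct}\bigr).$$

*Proof.* Choose a positive nondecreasing function $g$ such that

$$d(\theta_++y)\le\alpha-g(y),\qquad d(\theta_--y)\ge\alpha+g(y)$$

whenever $y>0$ and the threshold concerned lies in $[\theta_0,1]$. Lemma 1(a) provides one. Under (3) we take $g(y)=\gamma y$.

*One step.* Let $t\ge L$ and $y'=y+g(y)/(2LS)$. We claim that

$$\Pr\bigl(D_t>y,\text{ and }D_s\le y'\text{ for }t-L<s<t\bigr)\le2e^{-Ng(y)^2/(2L)}.\tag{4}$$

Every arm present at step $t$ is among the $NL$ arms that arrived in the last $L$ steps. These contain one cohort of each age, so the expected number of their $\theta$-shadows pulled at $t$ is $Nd(\theta)$. Assume the stated bound on the earlier cutoffs.

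First take $\theta=\theta_++y$ and $\theta'=\theta_++y'$. We may assume $\theta<1$, since $c_t\le1$. No clear arm has left the track upward. By Lemma 2, an arm that bids above $\theta$ is either not clear or has its $\theta$-shadow pulled at $t$. The number of arms with one of these two properties is a sum of $NL$ independent indicators. By (2), its mean is at most

$$Nd(\theta)+NLS(y'-y)\le\alpha N-Ng(y)/2.$$

By Hoeffding's inequality, it exceeds $\alpha N$ with probability at most $e^{-Ng(y)^2/(2L)}$. Otherwise at most $k$ bids exceed $\theta$, and $c_t\le\theta_++y$.

Now take $\theta'=\theta_--y$ and $\theta=\theta_--y'$. We may assume $\theta'>\theta_0$, since $c_t\ge\theta_0$. No clear arm has left the track downward. So every clear arm whose shadow is pulled at $t$ bids above $\theta'$. The number of these arms is a sum of $NL$ independent indicators with mean at least $\alpha N+Ng(y)/2$. With the same failure probability it exceeds $\alpha N$, and then $c_t>\theta_--y$. This proves (4).

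*Iteration.* Given $y_0\in(0,1)$, put $y_{j+1}=y_j+g(y_j)/(2LS)$. Let $m$ be the first index with $y_m\ge1$, so that $D_s\le y_m$ always.

Suppose that $t\ge mL$ and $D_t>y_0$. If one of the preceding $L-1$ steps has $D_s>y_1$, move to it, and repeat with $y_2$, and so on. This stops at some level $j<m$, at a step within $jL$ of $t$ where the event in (4) occurs with $y=y_j$. Therefore

$$\Pr(D_t>y_0)\le\sum_{j<m}2(jL+1)\,e^{-Ng(y_j)^2/(2L)}.\tag{5}$$

For fixed $y_0$, the number $m$ does not depend on $N$. Since $D_t\le1$, the first claim follows.

Under (3), $y_j=y_0(1+\eta)^j$ with $\eta=\gamma/(2LS)$, so $y_j^2\ge y_0^2(1+2\eta j)$. If $y_0\ge N^{-1/2}$, the sum in (5) is at most

$$e^{-N\gamma^2y_0^2/(2L)}\sum_{j\ge0}2(jL+1)e^{-\gamma^2\eta j/L}.$$

The last series is a finite constant. The condition $t\ge mL$ holds once $y_0\ge(1+\eta)^{-\lfloor t/L\rfloor}$. Integrating the tail bound over $y_0$ gives the second claim. ∎

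### 4.4 Asymptotic optimality

**Theorem 1.** *Consider Algorithm 1 in the model of Section 3.*

*(a) If $F$ is strictly indexable, the algorithm is asymptotically optimal for every $\alpha$.*

*(b) If $F$ is indexable, its gap is $O(N^{-1/2}+T^{-1})$ for almost every $\alpha$. This rate holds for every $\alpha$ if $F$ is strictly indexable and has finite support.*

*In all these cases its reward per arrival tends to $\min_{p\ge0}(\bar V_p+\alpha p)$.*

*Proof.* By Lemma 1(c), it suffices to prove convergence for simple $\alpha$ and the rate for regular $\alpha$.

Consider the $N$ arms that arrive at a step $t\le T-L+1$, and let $Y=\max_{t\le s<t+L}D_s$. Let $Z_i$ be the least distance from $I$ of a key met by the $\theta_-$-shadow of arm $i$. The $Z_i$ are i.i.d. Since $\alpha$ is simple, this shadow almost surely meets no key in $I$. So (2) gives $\Pr(Z_i\le y)\le2Sy$.

If $Z_i>Y$, then arm $i$ is clear for $(\theta_--Y,\theta_++Y]$, and every cutoff during its life lies in the closure of that interval. By Lemma 2 it follows its shadow throughout.

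The variable $Y$ depends on the $Z_i$, so we use a uniform bound. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $N$ i.i.d. samples has expected uniform error at most $2/\sqrt N$. The expected fraction of the cohort that leaves its shadow is therefore at most

$$2S\,\mathbb EY+\frac2{\sqrt N}\le2S\sum_{s=t}^{t+L-1}\mathbb ED_s+\frac2{\sqrt N}.$$

Each such arm loses at most $LR$ relative to its shadow. By Lemma 1(b), the algorithm's reward per arrival is at least

$$\bar V_{p^*}+\alpha p^*-O\Bigl(\frac1{\sqrt N}+\frac1T+\frac1T\sum_{t\le T}\mathbb ED_t\Bigr).$$

By Fact 1, no policy earns more than $\bar V_p+\alpha p+O(1/T)$ per arrival, for any $p\ge0$. Lemma 3 completes the proof. ∎

### 4.5 Arms that never leave

In Whittle's original problem, $N$ arms stay forever and exactly $k=\lfloor\alpha N\rfloor$ are pulled at each step, with $0<\alpha<1$. The objective is the long-run average reward per arm. Let the arms' decision processes be drawn i.i.d. from $F$, with at most $S$ states and rewards in $[0,R]$. Initial states are arbitrary. We assume the following.

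- **Indexability.** For every $p$, pulling exactly when $W(s)>p$ maximizes the long-run average net reward at price $p$, from every initial state.
- **Mixing.** Under each such policy, the law of the state after $j$ steps is within total variation $\delta_j$ of a unique stationary law. The sequence $\delta_j$ is common to all types and initial states, and $\sum_j\delta_j<\infty$.

For finitely many types, mixing just says that these chains are aperiodic and have one recurrent class.

We turn this system into a stream. Fix a period $L$, and let arm $i$ erase its floor and cap at the steps $t\equiv i\pmod L$. Run Algorithm 1 without requiring bids to be positive.

**Theorem 2.** *Under these assumptions, for almost every $\alpha$, the long-run gap per arm is*

$$O\Bigl(\frac1L+\sqrt{\frac{\log(NL)}N}\Bigr),$$

*with a constant independent of $L$. For $L=\lceil\sqrt N\rceil$ this is $O(\sqrt{\log N/N})$.*

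*If $F$ has finite support, only finitely many $\alpha$ are excluded. None is excluded if, in addition, each type has a unique optimal deterministic stationary policy at every price that is not one of its index values.*

*Proof.* Define keys as before, and set $\theta_0=0$. Let $d(\theta)$ be the mean stationary pull frequency under threshold $\theta$, so that $d(0)=1$ and $d(1)=0$.

The proof of Lemma 1 applies with long-run averages. It shows that $d$ is continuous and nonincreasing, and that for almost every $\alpha$ there are $\theta^*$ and $\gamma>0$ with

$$d(\theta^*)=\alpha,\qquad|d(\theta)-\alpha|\ge\gamma|\theta-\theta^*|\quad\text{on }[0,1].$$

For finite support, $d$ is piecewise linear, so this can fail only at the value of a flat piece. The uniqueness assumption rules out flat pieces. As in Lemma 1(b), threshold $\theta^*$ is optimal for almost every arm at a common price. Its mean stationary reward therefore bounds the reward per arm of every policy, up to $O(1/N)$.

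Call the time between two erasures an *epoch*. Restart an arm's shadows from its true state at the start of each epoch. Lemma 2 then holds within epochs. The starting states now depend on the past, so we need another concentration argument.

Fix $\theta$ and $t>L$. Let $d_i$ be arm $i$'s stationary pull frequency under $\theta$. Let $a_i$ be the start of its current epoch, and $X_{i,u}$ its shadow's state at step $u$. Let $f_{i,j}(s)$ be the probability that the shadow is pulled $j$ steps after being in $s$, minus $d_i$. Then $|f_{i,j}|\le\delta_j$. The number of shadows pulled at $t$ equals

$$\sum_id_i+\sum_if_{i,t-a_i}(X_{i,a_i})+\sum_i\sum_{u=a_i}^{t-1}\bigl[f_{i,t-u-1}(X_{i,u+1})-f_{i,t-u}(X_{i,u})\bigr].$$

The first sum has i.i.d. terms and mean $Nd(\theta)$. The second has absolute value at most $\lceil N/L\rceil\sum_j\delta_j$, because erasures are staggered. The brackets, ordered by time and then by arm, are martingale differences whose squared bounds sum to $O(N)$. By the Azuma–Hoeffding inequality, the count lies within $x+O(N/L+1)$ of $Nd(\theta)$, except with probability $4e^{-cx^2/N}$.

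The number of arms that are not clear for an interval $J$ is at most the number with a key in $J$. This is binomial with mean at most $NS|J|$.

Now repeat the proof of Lemma 3 with $y'=y(1+\gamma/(2S))$ and

$$y_0=C\Bigl(1/L+\sqrt{\log(NL)/N}\Bigr).$$

For large $C$, the probability in (4) is $O((NL)^{-6})$ at each of the $O(\log N)$ levels. So, after an initial period, all cutoffs in any given epoch lie within $y_0$ of $\theta^*$ with probability $1-O(1/N)$.

On that event, an arm with no key within $y_0$ of $\theta^*$ follows its $\theta^*$-shadow for the whole epoch. The chance of having such a key is at most $2Sy_0$. By mixing, the shadow's expected average reward over the epoch is within $O(1/L)$ of its stationary reward. The gap is thus $O(y_0)$. ∎

## 5 Evaluation on adversarial domains

We now examine rules that lack memory or indexability. The evaluation is analytical and uses the streaming model of Section 3.

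### 5.1 Fixed treatment schedules

**Theorem 3.** *Let $L=m^2$ with $m\ge2$. There is a strictly indexable type with lifetime $L$ for which, at $\alpha=1$, the Whittle policy earns asymptotically at most a $2/\sqrt L$ fraction of the optimum. The same holds for every fixed strict ranking of the states.*

*Proof.* Let

$$A=\{0,1,\dots,m-1\}\cup\{2m-1,3m-1,\dots,m^2-1\},$$

so that $|A|=2m-1$. The arm pays $1$ at its last step if it was pulled at every age in $A$, and nothing otherwise. At a required age, an arm that has missed nothing and has $n$ required pulls left has index $1/n$. All other states have index $0$. The type is strictly indexable. By Theorem 1, the optimal reward per arrival tends to

$$\min_{p\ge0}\bigl[(1-|A|p)^++p\bigr]=\frac1{2m-1}.$$

Here $k=N$, and different cohorts occupy different states. Under a strict ranking, each step therefore pulls one whole cohort or nothing. Every number in $\{1,\dots,L-1\}$ is a difference of two elements of $A$. So any two cohorts less than $L$ steps apart need a pull at a common step, and at most one of them succeeds. The reward per arrival is at most $1/L+1/T$. ∎

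### 5.2 Arms that are not indexable

For $p>0$, fix a type $f_p$ with lifetime one whose pull gains $p$. Its index is $p$. For $p<1$ we take it to be an adherence arm. Given a bidding rule, write $\operatorname{bid}(\sigma)$ for the first bid of type $\sigma$.

**Lemma 4.** *Suppose that a bidding rule is asymptotically optimal for all mixtures of $\sigma$ and $f_p$, at all budget ratios. Then $\operatorname{bid}(f_p)>0$. If pulling is the only optimal first action for $\sigma$ at price $p$, then $\operatorname{bid}(\sigma)>\operatorname{bid}(f_p)$. If resting is, then $\operatorname{bid}(\sigma)<\operatorname{bid}(f_p)$.*

*Proof.* Give $\sigma$ probability $1/(10L)$, where $L$ is its lifetime, and let $\alpha=1/2$. At each step, with probability $1-e^{-\Omega(N)}$, at most $N/5$ arms of type $\sigma$ and at least $4N/5$ of type $f_p$ are present.

A policy can then treat $\sigma$ optimally at price $p$ and spend the remaining budget on $f_p$. This makes the expectations of $\mathrm{Loss}_p$ and $\mathrm{Idle}$ both $o(NT)$. By Fact 1, the rule must do the same. In particular $\operatorname{bid}(f_p)>0$.

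With high probability the cutoff then falls among the arms of type $f_p$, at a label between $0.3$ and $0.8$. So a constant fraction of the arrivals of type $\sigma$ rest if $\operatorname{bid}(\sigma)\le\operatorname{bid}(f_p)$. A constant fraction are pulled if $\operatorname{bid}(\sigma)\ge\operatorname{bid}(f_p)$. If that action is suboptimal, then $\mathbb E[\mathrm{Loss}_p]=\Omega(NT)$, a contradiction. ∎

**Theorem 4.** *Let $0<p<p'$. Suppose that resting is the only optimal first action for $\sigma$ at price $p$, and that pulling is the only one at price $p'$. Then no bidding rule is asymptotically optimal for all mixtures of $\sigma$, $f_p$ and $f_{p'}$ at all budget ratios.*

*Proof.* Lemma 4 would give $\operatorname{bid}(\sigma)<\operatorname{bid}(f_p)<\operatorname{bid}(f_{p'})<\operatorname{bid}(\sigma)$. ∎

### 5.3 Two-state adherence arms

Let $\sigma$ be the adherence arm with lifetime $6$, initial belief $1-3\varepsilon$, and

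$$P^p_{01}=P^p_{10}=\varepsilon,\qquad P^a_{11}=1,\qquad P^a_{01}=1-\rho.$$

It satisfies (1) for small $\rho,\varepsilon>0$.

**Lemma 5.** *There is $\rho>0$ such that the following hold for all small $\varepsilon$.*

*(a) The type $\sigma$ is strictly indexable, and its initial index $w$ satisfies $|w-8\varepsilon|\le\varepsilon/4$.*

*(b) At prices $7.5\varepsilon$ and $8.5\varepsilon$, as long as state $0$ is not observed, the optimal continuation is unique. After a pull at age $0$, it is one more pull, at age $3$. After a rest at age $0$, it is one pull, at age $1$.*

*Proof.* By (1), pulling is the only optimal action at prices $p\le0$. Every reachable belief has the form $1-\rho+O(\varepsilon)$ or $1-x\varepsilon+O(\varepsilon^2)$, with $x\in\{0,\dots,8\}$. Let $h$ be the number of remaining steps.

We analyze the limit $\varepsilon\to0$. Viewed as costs, the two action values are concave in the price and converge uniformly on bounded intervals. Suppose that their limits cross once, and that at the crossing every slope of the pulling cost exceeds every slope of the resting cost. Slopes of convergent concave functions accumulate at slopes of the limit. So for small $\varepsilon$ there is still exactly one crossing on the interval. Bounded intervals suffice, since resting is the only optimal action once the price exceeds the cost of never pulling.

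*Beliefs near $1-\rho$.* In the limit, the hidden state is frozen under rest. Let $v_h$ be the optimal net gain over never pulling. The advantage of pulling is

$$A_h=\rho(1-\rho)h-p-(1-\rho)v_{h-1},\qquad v_h=v_{h-1}+A_h^+,\qquad v_0=0.$$

Thus $A_h=A_{h-1}+\rho(1-\rho)-(1-\rho)A_{h-1}^+$ for $h\ge2$. By induction, $A_h>0$ for $0\le p<\rho(1-\rho)(h-1)$. For larger $p$ we have $v_{h-1}=0$ and $A_h=\rho(1-\rho)h-p$. There is one crossing, and the slopes there differ by $1$.

*Beliefs near $1$.* Measure the price $q=p/\varepsilon$ and the expected number of bad steps in units of $\varepsilon$. Put $\varphi(h)=\rho+\dots+\rho^h$, with $\varphi(0)=0$. A pull reveals state $0$ with probability $x\varepsilon+O(\varepsilon^2)$, and the least subsequent unscaled cost is then $\varphi(h)+O(\varepsilon)$. So the limit problem is deterministic:

- resting costs $x+1$ and moves $x$ to $x+1$;
- pulling costs $q+x\varphi(h)$ and moves $x$ to $0$.

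Count time from the current step. Compare a schedule that starts with a pull and one that starts with a rest, with the same number of pulls. Let $t_1\ge1$ be the first pull of the second schedule. The coefficient of $\varphi(h-t_1)$ is $x+t_1$ in its cost, and at most $t_1-1$ in the cost of the first. The two costs are therefore different polynomials in $\rho$. We choose $\rho$ outside the finite set where some such pair ties.

Now suppose that, at some price, both of the following schedules are optimal:

$$0=s_1<\dots<s_n\qquad\text{and}\qquad0<t_1<\dots<t_{n'}.$$

We claim that $n>n'$. Equality was just excluded, so suppose that $n<n'$. Put $s_{n+1}=h$, and take the first $j$ with $s_{j+1}\ge t_{j+1}$. Then $s_j<t_j<t_{j+1}\le s_{j+1}$.

Apart from the price, the cost between consecutive pulls at $s$ and $t$ is

$$c(s,t)=\binom{t-s}2+(t-s-1)\varphi(h-t).$$

This also covers the final stretch, with $t=h$. The difference $c(s,t)-c(s+1,t)=t-s-1+\varphi(h-t)$ increases in $t$. Hence exchanging the two schedules' tails after their $j$-th pulls does not increase their total cost. Both new schedules are therefore optimal. One of them starts with a pull and has $n'$ pulls, which is an excluded tie.

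So at every crossing, the slopes of the pulling cost exceed those of the resting cost. There is therefore only one crossing, and strict indexability follows.

*The prices of interest.* Take $\rho=0$, $x=3$, $h=6$ and $q\in[7.5,8.5]$. The best schedule that starts with a pull is $\{0,3\}$, with cost $6+2q$. Its competitors cost at least $\min(15+q,\,7+2q,\,3q)$. The best schedule that starts with a rest is $\{1\}$, with cost $14+q$. Its competitors cost at least $\min(39,\,15+q,\,8+2q,\,4+3q)$. Each wins by at least $1/2$, and the two cross at $q=8$. The remaining claims follow by continuity, taking first $\rho$ and then $\varepsilon$ small. ∎

**Theorem 5.** *There is a population of three strictly indexable adherence types with the following property. At $\alpha=5/6$, the gap of the exact finite-horizon Whittle policy stays bounded away from $0$ as $N,T\to\infty$ with $\log T=o(N)$.*

*Moreover, no memoryless bidding rule is asymptotically optimal for all finite populations of strictly indexable adherence arms at all budget ratios.*

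*Proof.* Let $\sigma$, $f^-=f_{7.5\varepsilon}$ and $f^+=f_{8.5\varepsilon}$ each have probability $1/3$. Put $M=N/3$, so that the budget is $\lfloor5M/2\rfloor$.

Among the states on the two continuations of Lemma 5(b), call those with a pull *active* and the others *passive*. Under the Whittle policy the bids satisfy

$$\text{active}>f^+>\text{new arms of type }\sigma>f^->\text{passive},\qquad \operatorname{bid}(f^-)>0.\tag{6}$$

A memoryless rule bids in each state as a new arm starting there would. By Lemma 4, a memoryless rule that is asymptotically optimal on all the stated populations also satisfies (6). It therefore suffices to show that (6) forces a gap.

Just above price $w$, the expected number of pulls per arrival is $2/3+O(\varepsilon)$. Just below $w$ it is $1+O(\varepsilon)$. So $w$ minimizes the convex function $\bar V_p+\alpha p$. By Theorem 1 and Fact 1, it is enough to show that $\mathbb E[\mathrm{Loss}_w]=\Omega(NT)$.

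With probability $1-Te^{-\Omega(N)}$, every cohort contains $(1\pm\varepsilon)M$ arms of each type, and only $O(\varepsilon)M$ of its $\sigma$-arms ever enter state $0$. The constant in $O(\varepsilon)$ is absolute. We work on this event.

By induction on time, at most $(2+O(\varepsilon))M$ bids exceed that of $f^+$, while at least $3M$ are at least that of $f^-$. So the budget is always used, active states are always pulled, and passive states never are.

Let $u_t$ be the fraction of new $\sigma$-arms pulled at step $t$. Let $Me_t$ be the number of $f^-$-arms pulled minus the number of $f^+$-arms not pulled. For $t\ge4$, counting pulls gives

$$\tfrac52=1+e_t+u_t+(1-u_{t-1})+u_{t-3}+O(\varepsilon).$$

With $z_t=2u_t-1\in[-1,1]$, this reads

$$\Delta_t:=z_t-z_{t-1}+z_{t-3}=-2e_t+O(\varepsilon).$$

Call step $t$ *saturated* if $|z_t|=1$. By (6), every step with $e_t\ne0$ is saturated. Steps $1$, $2$ and $3$ are saturated too, because no active state is occupied yet.

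Expanding the $\Delta$'s verifies the identity

$$z_{t+10}+z_{t+9}-7z_t+4z_{t-2}=\sum_{j=1}^{10}b_j\Delta_{t+j},\qquad b=(4,0,-3,-4,-3,-1,1,2,2,1).$$

If $t\ge3$ is saturated, the left side has absolute value at least $1$. Then $\sum_{j=1}^{10}|\Delta_{t+j}|\ge1/4$, and for small $\varepsilon$,

$$\sum_{j=1}^{10}|e_{t+j}|\ge\frac1{10}.$$

In particular, one of the next ten steps is saturated, and the argument repeats. Every $20$ consecutive steps therefore contain at least $M/10$ decisions on $f^\pm$ that are wrong at price $w$. By Lemma 5(a), each adds at least $\varepsilon/4$ to $\mathrm{Loss}_w$. ∎

The constant in Theorem 5 is small. Its purpose is to show that the failure occurs within the two-state model, while Theorem 3 shows that for general arms it can be almost total. By Theorem 1, the clamped policy has gap $O(N^{-1/2}+T^{-1})$ in both examples.

## 6 Conclusion

Indexability makes a fixed threshold on the Whittle index optimal for the relaxed problem. It does not make the cutoff of the Whittle policy settle at that threshold. Clamping each index by the arm's own past wins and losses does, without any information about the other arms. For i.i.d. streams of arms with bounded size and lifetime, this gives an asymptotically optimal index policy at every budget ratio under strict indexability, and at almost every ratio under ordinary indexability.

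The constants in our rates depend on the population and the budget. It remains open whether they can be bounded in terms of $S$, $L$ and $R$ alone, and whether the exceptional budget ratios are needed.
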